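# Tight Running Time Bounds for Monotone Covering with an Additional Covering Constraint

Claude

*Autonomous unpublished manuscript*

Correa and Levin gave a polynomial time approximation scheme (PTAS) for minimizing a linear function over a monotone 0/1 family with one additional covering constraint. Their scheme needs a linear optimization algorithm for the family and, for each edge of its polytope, an exchange graph that is a star, a path or a cycle. We study how the best possible running time depends on the exchange graphs. In our version of their framework, the constraints may be given implicitly, and the edge that represents a constraint need not join its variables of smallest index.

We obtain schemes whose running time has exponent $O(1/\varepsilon)$ for bounded pathwidth, $O((1/\varepsilon)\log(1/\varepsilon))$ for bounded treewidth, and $O(1/\varepsilon^2)$ for an excluded minor. Our main result is that, under the Exponential Time Hypothesis, all three exponents are optimal up to constant factors. The lower bounds hold, respectively, for paths and cycles, for treewidth three, and for planar graphs of maximum degree three. If all graphs of maximum degree three are allowed, there is no PTAS unless P = NP.

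*Key words:* Lagrangian relaxation; approximation schemes; covering integer programs; exchange graphs

*MSC2020 subject classification:* Primary: 90C27, 68Q17; secondary: 90C57, 68W25

## 1. Introduction

Let $\mathcal F$ be a nonempty family of subsets of $\{1,\dots,n\}$ that is *monotone*, that is, closed under taking supersets. We identify sets with their incidence vectors and write $\mathcal P$ for the convex hull of $\mathcal F$. Suppose that the basic problem

$$\text{(BO)}\qquad \min\{\gamma(S): S\in\mathcal F\}$$

is solvable in polynomial time for every rational vector $\gamma$. Given nonnegative $c$, $w$ and $W$, we consider

$$\text{(IP)}\qquad \min\{c(S): S\in\mathcal F,\ w(S)\ge W\}.$$

Correa and Levin [4] attach to each edge $(u,v)$ of $\mathcal P$ a bipartite graph on the variables in which $u$ and $v$ differ. Its vertex covers describe feasible ways of mixing the two solutions. They prove that (IP) has a PTAS when all these *exchange graphs* are stars, paths or cycles. The running time is $N^{O(1/\varepsilon)}$, where $N$ is the input length.

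We ask whether this exponent can be lowered, and what happens to it when other graphs are allowed.

**Related work.** The scheme of [4] extends the Lagrangian method of Ravi and Goemans [18]. For matroids, that method was improved to run in time $f(\varepsilon)N^{O(1)}$; see Hassin and Levin [12] and Doron-Arad et al. [9]. Doron-Arad, Kulik and Shachnai [8] ruled out a fully polynomial scheme for general matroids by hiding solutions among the sets of one prescribed weight. Knapsack with a bipartite conflict graph is strongly NP-hard [17]. By complementation, so is (IP) for bipartite vertex cover. For the maximization version, the ratio 2 is optimal under the Small Set Expansion Hypothesis [7].

Trade-offs resembling ours are known for particular methods. Mestre [16] found a logarithmic trade-off between additive and multiplicative error in the linear relaxation of partial totally balanced cover. Jartoux and Mustafa [15] showed that local search based on planar exchange graphs needs radius $\Omega(1/\varepsilon^2)$. Our lower bounds apply to all algorithms.

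We borrow several ideas. The hidden solutions of [8] are the starting point of our construction. Bruggmann and Zenklusen [3] hide sets from a linear optimization oracle. Dobzinski and Vondrák [6] use list decoding to turn oracle lower bounds into computational ones. De Berg, Jansen and Mukherjee [1] reconfigure independent sets by sweeping a path decomposition, and show that doubled binary trees force a logarithmic loss.

**Our results.** In the framework of §2 we prove the following bounds on the exponent of $N$. The first three lower bounds assume the Exponential Time Hypothesis (ETH), and the last assumes P ≠ NP.

| Exchange graphs | Best exponent | The lower bound holds for |
|---|---|---|
| bounded pathwidth | $\Theta(1/\varepsilon)$ | paths and cycles |
| bounded treewidth | $\Theta((1/\varepsilon)\log(1/\varepsilon))$ | treewidth at most 3 |
| an excluded minor | $\Theta(1/\varepsilon^2)$ | planar, maximum degree 3 |
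| bounded degree | no PTAS | maximum degree 3 |

Thus, in this framework, the exponent of Correa and Levin is optimal, and their theorem does not extend from degree two to degree three. The logarithmic loss incurred by recursively splitting a tree is also unavoidable.

The upper bounds are proved in §3. The lower bounds, in §4, all come from one construction. It has a function as a parameter, and the shape of this function determines which exchange graphs are available.

**Computational complexity.** ETH [14] asserts that, for some $\sigma>0$, 3SAT on $\nu$ variables cannot be solved in time $O(2^{\sigma\nu})$.

Our lower bounds rely on two features of the framework. First, the hard families are described by a formula rather than by a list of inequalities. Correa and Levin allow implicit descriptions in the discussion after their Theorem 3.1, and use one for connected subgraphs. Second, we drop their smallest-index rule for choosing the edges of an exchange graph, and keep the property of the graph that their analysis uses. We claim no lower bound for explicitly listed matrices or for that particular rule. The upper bounds cover both.

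## 2. The framework

For an edge $(u,v)$ of $\mathcal P$, we always write $X=u\setminus v$ and $Y=v\setminus u$.

**Definition 2.1.** An *exchange graph* for $(u,v)$ is a bipartite graph with sides $X$ and $Y$ such that $(u\cap v)\cup C\in\mathcal F$ for each of its vertex covers $C$.

To compare this with [4], write $\mathcal F=\{x\in\{0,1\}^n: Ax\ge\mathbb 1\}$ for a 0/1 matrix $A$. The definition holds exactly when every constraint violated by $u\cap v$ contains both ends of some edge. Indeed, such a constraint is met by every vertex cover, while a constraint containing no edge is missed by the vertex cover formed by all the other vertices. The graph $G^{(e)}$ of [4] takes, for each violated constraint, the edge between its smallest variable in $X$ and its smallest variable in $Y$.

**Definition 2.2.** A *covering problem* is a set of instances, each describing a monotone family by a string of length at least $n$. For a graph class $\mathcal G$, the problem is *$\mathcal G$-easy* if there are polynomial time algorithms that, given an instance,

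(i) solve (BO) for any rational $\gamma$, and

(ii) return an exchange graph in $\mathcal G$ for any given edge of $\mathcal P$.

Call $S$ *intermediate* if $u\cap v\subseteq S\subseteq u\cup v$. Its *mirror* is $S^*=S\,\triangle\,(X\cup Y)$. As vectors, $S+S^*=u+v$.

**Lemma 2.1.** *Let $(u,v)$ be an edge of $\mathcal P$.*

(i) *If $S\notin\{u,v\}$ is intermediate, then $S$ and $S^*$ are not both in $\mathcal F$.*

(ii) *If $X=\varnothing$, then $|Y|=1$. If $X\neq\varnothing$, then $v-y\notin\mathcal F$ for every $y\in Y$.*

*Proof.* An edge is a face, so its midpoint is not the midpoint of any other pair of members of $\mathcal F$. This proves (i). For (ii), the mirror of $v-y$ is $u+y$, which is in $\mathcal F$. Hence $v-y\in\mathcal F$ forces $v-y=u$. If $X\ne\varnothing$, this equality is impossible. If $X=\varnothing$, then $v-y\supseteq u$ is in $\mathcal F$, so the equality holds. □

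## 3. Approximation schemes

In this section the problem is $\mathcal G$-easy, where $\mathcal G$ has bounded pathwidth, has bounded treewidth, or excludes a fixed minor. Hidden constants depend on $\mathcal G$. We denote the optimal value of (IP) by $C^*$.

### 3.1. The algorithm

Fix an integer $p\ge2$. Perform the following steps for each set $K$ of at most $p$ variables, and return the cheapest solution recorded.

(1) Let $\mathcal P_K$ be the face of $\mathcal P$ on which $x_j=1$ for $j\in K$, and $x_j=0$ for each $j\notin K$ with $c_j>c(K)/p$.

(2) Find a vertex $z$ of $\{x\in\mathcal P_K: wx\ge W\}$ that minimizes $cx$. If there is none, move to the next $K$. If $z\in\mathcal F$, record it and move to the next $K$. Otherwise $wz=W$, and $z$ is interior to an edge $(u,v)$ of $\mathcal P_K$ with $w(u)<W<w(v)$.

(3) Put $\lambda=(c(v)-c(u))/(w(v)-w(u))$ and $\bar c=c-\lambda w$. Obtain an exchange graph for $(u,v)$. Compute a path decomposition of it by Lemma 3.1, with weights $\bar c$ and the least admissible $\beta$. Refine the decomposition so that its first and last bags are empty and consecutive bags differ in one vertex.

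(4) Let $S_i$ consist of $u\cap v$, the $i$th bag, the vertices of $Y$ that occur only in earlier bags, and the vertices of $X$ that occur only in later bags. This sequence runs from $u$ to $v$. Record the first $S_i$ with $w(S_i)\ge W$.

### 3.2. Analysis of the running time

The weights in step (3) are nonnegative, as we show in Lemma 3.2.

**Lemma 3.1.** *Let $G\in\mathcal G$ have at most $n$ vertices, with weights in $[0,\beta]$ that total at most $2p\beta$. In time $N^{O(p)}$ one can find a path decomposition in which each bag has weight at most $B$, where*

- *$B=O(\beta)$ if $\mathcal G$ has bounded pathwidth;*
- *$B=O(\beta\log p)$ if $\mathcal G$ has bounded treewidth;*
- *$B=O(\beta\sqrt p)$ if $\mathcal G$ excludes a minor.*

*Proof.* In the first case, a path decomposition of bounded width can be found in polynomial time [2].

In the other cases we recurse. A subgraph of weight $\omega\le\beta$ becomes a single bag. If $\omega>\beta$, we find a set $U$ whose removal leaves components of weight at most $\omega/2$. We then concatenate the decompositions of these components and add $U$ to every bag.

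In a graph of treewidth $t$, some bag of an optimal tree decomposition can serve as $U$. So a suitable set of at most $t+1$ vertices can be found by enumeration. The recursion has depth $O(\log p)$, which proves the second case.

For the third case we use a theorem of Demaine, Hajiaghayi and Kawarabayashi [5]. For each fixed $H$ and each $k\ge1$, the vertices of an $H$-minor-free graph can be partitioned in polynomial time into $k+1$ classes, any $k$ of which induce a graph of treewidth $O_H(k)$. Take $k=\lceil\sqrt{\omega/\beta}\rceil$. Let $U$ consist of the lightest class and $O(k)$ vertices that split the rest. Its weight is at most $\omega/k+O(k\beta)=O(\sqrt{\omega\beta})$. Since $\omega$ at least halves at each level, these weights sum to $O(\beta\sqrt p)$. □

We can optimize over $\mathcal P_K$ by giving the fixed variables large coefficients. The ellipsoid method then finds $z$ and expresses it as a convex combination of vertices of $\mathcal P_K$, both in polynomial time [10, Chapter 6]. This yields $u$ and $v$. The whole algorithm therefore takes time $N^{O(p)}$.

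### 3.3. Analysis of correctness

**Lemma 3.2.** *In step (3) we have $0\le\bar c_j\le c_j$ for $j\in X\cup Y$, and $\bar c(X\cup Y)\le2cz$. The set recorded in step (4) is feasible for (IP) and costs at most $cz+B+\max_{j\in Y}c_j$.*

*Proof.* By linear programming duality, $z$ minimizes $c-\lambda' w$ over $\mathcal P_K$ for some $\lambda'\ge0$. Then $u$ and $v$ are also minimizers, so $\lambda'=\lambda$. Adding a variable of $Y$ to $u$, or a variable of $X$ to $v$, gives a point of $\mathcal P_K$. Hence $\bar c\ge0$ on $X\cup Y$. Moreover, $\bar c(Y)=\bar c(X)\le c(u)\le cz$.

Let $D_i$ be the $i$th bag, and put $S_i'=S_i^*\cup D_i$. No edge joins a vertex that occurs only before $D_i$ to one that occurs only after it. Thus $S_i$ and $S_i'$ both contain vertex covers, and both lie in $\mathcal P_K$. Since

$$\bar c(S_i)+\bar c(S_i')=2\bar c(u)+\bar c(D_i)\quad\text{and}\quad \bar c(S_i')\ge\bar c(u),$$

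we have $\bar c(S_i)\le\bar c(u)+B$ for all $i$. If $S_i$ is the recorded set, then

$$c(S_{i-1})=\bar c(S_{i-1})+\lambda w(S_{i-1})\le\bar c(u)+B+\lambda W=cz+B.$$

Finally, $S_i$ is obtained from $S_{i-1}$ by adding one variable of $Y$. □

Let $K$ consist of the $p$ most expensive variables of an optimal solution, or of all its variables if it has fewer. That solution lies in $\mathcal P_K$, so $cz\le C^*$. Each unfixed variable costs at most $C^*/p$, and Lemma 3.2 gives $\beta\le C^*/p$. The relative error in the three cases is therefore $O(1/p)$, $O((\log p)/p)$ and $O(1/\sqrt p)$. Choosing $p$ accordingly proves the following.

**Theorem 3.1.** *For a $\mathcal G$-easy covering problem and $0<\varepsilon\le1/2$, (IP) has a $(1+\varepsilon)$-approximation algorithm with running time*

(i) *$N^{O(1/\varepsilon)}$ if $\mathcal G$ has bounded pathwidth;*

(ii) *$N^{O((1/\varepsilon)\log(1/\varepsilon))}$ if $\mathcal G$ has bounded treewidth;*

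(iii) *$N^{O(1/\varepsilon^2)}$ if $\mathcal G$ excludes a fixed minor.*

## 4. Matching lower bounds

We start from the family of all sets with at least $m$ elements, and demand extra elements from sets whose weight is close to $W$. This demand is relaxed near certain planted sets, which encode satisfying assignments. An objective function can benefit from a planted set only if it reveals enough of that set to decode it.

### 4.1. The construction

Let $d\ge d_0$ be an integer, where $d_0$ is a sufficiently large absolute constant, and put $m=128d$. A *profile* is a nonincreasing, 1-Lipschitz function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(d)=0$ and $g:=\psi(0)>0$. In particular $g\le d$. We use only the explicit profiles of §§4.2 and 4.3, for which all comparisons below take polynomial time.

Let $\Phi$ be a 3SAT formula on $\nu$ variables, and let $q\ge\max\{m,2^{\lceil\nu/d\rceil}\}$ be a prime. The ground set is $\{1,\dots,m\}\times\mathbb F_q$. Define

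$$w_{(i,y)}=i,\qquad c_{(i,y)}=m+i,\qquad W=\frac{m(m+1)}2,\qquad \ell(S)=\frac{|w(S)-W|}{m}.$$

A polynomial $f$ of degree less than $d$ over $\mathbb F_q$ encodes an assignment as follows. Concatenate the $\lceil\nu/d\rceil$ lowest bits of each of its $d$ coefficients, and keep the first $\nu$ bits. Every assignment arises in this way. If the assignment satisfies $\Phi$, we call $\{(i,f(i)):1\le i\le m\}$ a *planted set*. The elements of a planted set have distinct weights, which sum to $W$.

Define

$$\mathcal F_0=\{S: |S|\ge m+\psi(\ell(S))\},\qquad \mathcal F_O=\Big\{S: |S|\ge m+\frac{2g}{m}\,|O\setminus S|\Big\}.$$

Let $\mathcal F$ be the union of $\mathcal F_0$ and the families $\mathcal F_O$ over all planted sets $O$. Adding an element changes $\ell$ by at most 1, so $\mathcal F$ is monotone. An instance lists $\Phi$, $d$ and the ground set.

**Lemma 4.1.** *If $\varepsilon\le g/(2m)$, then the cost of any $(1+\varepsilon)$-approximate solution of (IP) determines whether $\Phi$ is satisfiable.*

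*Proof.* A planted set is feasible and costs $m^2+W<2m^2$. So if $\Phi$ is satisfiable, the approximate solution costs less than $m^2+W+mg$. Otherwise $\mathcal F=\mathcal F_0$, and every feasible $S$ satisfies

$$c(S)=m|S|+W+m\ell(S)\ge m^2+W+m\big(\psi(\ell(S))+\ell(S)\big)\ge m^2+W+mg.\qquad□$$

We next use the algorithm of Guruswami and Sudan [11]. Given $k$ distinct points of $\mathbb F_q^2$, whose first coordinates may repeat, it lists all polynomials of degree at most $d$ that pass through more than $\sqrt{dk}$ of them. It can be run deterministically in time polynomial in $k$ and $q$.

**Lemma 4.2.** *Problem (BO) over $\mathcal F$ is solvable in polynomial time.*

*Proof.* We can optimize over $\mathcal F_0$ by dynamic programming on cardinality and weight. For a given $O$, we can optimize over $\mathcal F_O$ by trying all values of $|S\cap O|$ and $|S\setminus O|$ and sorting.

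Let $\Gamma$ consist of $3m$ elements with the smallest values of $\gamma$. Since $m/4>\sqrt{3md}$, we can list all planted sets $O$ with $|O\cap\Gamma|>m/4$. We optimize over $\mathcal F_0$ and over $\mathcal F_O$ for each listed $O$, and return the best set found.

To see that this suffices, let $S\in\mathcal F_O\setminus\mathcal F_0$ for an unlisted $O$. Then

$$\frac{2g}m|O\setminus S|\le|S|-m<g.$$

Hence $m\le|S|\le2m$ and $|O\cap S|>m/2$. Choose $m/4$ elements of $(O\cap S)\setminus\Gamma$, and split them by weight into a lighter half $X_1$ and a heavier half $X_2$. Their weights are distinct integers, so

$$w(X_2)-w(X_1)\ge(m/8)^2=2dm.$$

Choose $Y'\subseteq\Gamma\setminus S$ with $|Y'|=m/8$. Both sets $(S\setminus X_i)\cup Y'$ have cardinality $|S|$ and value at most $\gamma(S)$. One of them has $\ell\ge d$, and therefore belongs to $\mathcal F_0$. □

It remains to construct exchange graphs. For an edge $(u,v)$, assume $|u|\le|v|$ and put $a=|X|$ and $b=|Y|$. If $a=0$, a single vertex is an exchange graph by Lemma 2.1. We therefore assume $1\le a\le b$. By the same lemma, $v-y\notin\mathcal F_0$ for $y\in Y$, so

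$$m\le|u|\le|v|<m+g+1\le2m.\tag{1}$$

### 4.2. Linear profiles

Let $0<\delta\le1$. Call a bipartite graph with sides $X$ and $Y$ *$\delta$-rigid* if each vertex cover $C$ satisfies

$$|C|-|X|\ge\delta\,|C\triangle X|\qquad\text{or}\qquad|C|-|Y|\ge\delta\,|C\triangle Y|.$$

**Lemma 4.3.** *There is a rational constant $\delta_0\in(0,1)$ with the following property. Suppose that $1\le a\le b$ and $b-a<1+2\delta b$. Then one can construct in polynomial time a $\delta$-rigid graph with $|X|=a$ and $|Y|=b$ that is*

(i) *a path or a cycle, if $\delta\le1/(2b)$;*

(ii) *planar of maximum degree at most three, if $\delta\le\delta_0/\sqrt b$;*

(iii) *of maximum degree at most three, if $\delta\le\delta_0$.*

*Proof.* Put $s=b-a$. In case (i) we have $s\le1$. If $s=1$, take a path with both ends in $Y$. If $s=0$, take a cycle, or a single edge when $a=1$. Every cover other than $X$ and $Y$ then satisfies $|C|-a\ge1\ge\delta(a+b)$.

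For (ii) and (iii), we choose first a large constant $b_0$ and then a small constant $\delta_0\le1/(2b_0)$. If $b\le b_0$, case (i) applies. So assume $b>b_0$, which gives $a\ge b/2$. Put $t=\lfloor\sqrt{a/L}\rfloor$, where $L$ is an absolute constant fixed below. With our choice of $b_0$ and $\delta_0$, we have $s\le t/8$ in case (ii) and $s\le t^2/2$ in case (iii).

We first build a graph $H$ of bounded degree on $t^2$ nodes, with $s$ disjoint *terminal pairs*. We require that for every partition $(A,M,A')$ of its nodes with $|A|\le|A'|$ and no edge between $A$ and $A'$,

$$|A|\le\kappa|M|,\quad\text{and}\quad A\cup M\text{ contains at most }\tfrac34|M|\text{ terminal pairs.}\tag{2}$$

*Case (ii).* Let $H$ be the $t\times t$ grid, let the terminal pairs be pairs of consecutive nodes in the top row, and put $\kappa=4t$. If $|M|\ge t/4$, then (2) is immediate. Otherwise, the rows and columns that avoid $M$ form a connected set of more than $t^2/2$ nodes, which must lie in $A'$. So each node of $A\cup M$ lies in a row and a column that both meet $M$. Hence $|A|\le|M|^2$, and $A\cup M$ has at most $|M|$ nodes in the top row. This proves (2).

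*Case (iii).* Start with the Margulis expander on $t^2$ nodes [13, §8]. It has degree at most 8, and for an absolute constant $\eta>0$, every set $U$ of at most half the nodes has at least $\eta|U|$ neighbors outside $U$. Fix $\rho$ with $(1+\eta)^\rho\ge3$, and let $H$ join all nodes at distance at most $2\rho$. Choose the terminal pairs arbitrarily. In the expander, the $\rho$-neighborhoods of $A$ and $A'$ are disjoint. One of them contains at most half the nodes, so it is at least three times as large as the set from which it grew. The added nodes lie in $M$. Thus $|M|\ge2|A|$, and (2) holds with $\kappa=1/2$.

Fix an integer $L\ge6$ that exceeds the degree bounds of both constructions. Set aside $s$ *surplus* vertices of $Y$. Distribute the other vertices among $t^2$ cycles that alternate between $X$ and $Y$, one cycle for each node of $H$. Each cycle receives between $L$ and $4L$ vertices from each side. For each edge $ij$ of $H$, join an $X$-vertex of cycle $i$ to a $Y$-vertex of cycle $j$, and a $Y$-vertex of cycle $i$ to an $X$-vertex of cycle $j$. Give each surplus vertex its own terminal pair, and join it to one $X$-vertex in each of the two corresponding cycles.

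These attachments can use distinct cycle vertices, so the maximum degree is at most three. In case (ii), reserve a three-vertex subpath of each cycle for each of the four directions. Such a subpath contains consecutive $X$- and $Y$-vertices in both orders. The two links replacing a grid edge can therefore be drawn without crossing. Drawing the surplus vertices above the top row gives a planar graph.

Now let $C$ be a vertex cover. On each cycle, $C$ consists of exactly the $X$-vertices, of exactly the $Y$-vertices, or of more than half of the vertices. This partitions the nodes of $H$ into sets $A_X$, $A_Y$ and $M$. No edge of $H$ joins $A_X$ to $A_Y$, since one of its two links would be uncovered.

Suppose that $|A_Y|\le|A_X|$, and let $C$ contain $e$ surplus vertices. By (2),

$$|C|-a\ge|M|+e,\qquad|C\triangle X|\le8L(\kappa+1)|M|+e.$$

Suppose instead that $|A_X|<|A_Y|$. A surplus vertex outside $C$ has both its neighbors in $C$, so its terminal pair lies in $A_X\cup M$. By (2), there are at most $\frac34|M|$ such vertices. Hence

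$$|C|-b\ge\tfrac14|M|,\qquad|C\triangle Y|\le8L(\kappa+1)|M|+|M|.$$

The graph is therefore $\delta$-rigid whenever $\delta\le1/(32L(\kappa+1)+4)$. This holds in both cases when $\delta_0$ is small enough. □

**Proposition 4.1.** *Let $\psi(\ell)=\delta\max\{0,d-\ell\}$, so that $g/(2m)=\delta/256$. The resulting covering problem is $\mathcal G$-easy, where $\mathcal G$ consists of*

(i) *the paths and cycles, if $\delta=1/(4m)$;*

(ii) *the planar graphs of maximum degree at most three, if $\delta=\delta_0/\lceil\sqrt{2m}\rceil$;*

(iii) *the graphs of maximum degree at most three, if $\delta=\delta_0$.*

*Proof.* Let $\Psi(S)$ be the minimum of $\psi(\ell(S))$ and the numbers $(2g/m)|O\setminus S|$ over all planted sets $O$. Then $\mathcal F=\{S:|S|\ge m+\Psi(S)\}$, and $|\Psi(S)-\Psi(S')|\le\delta|S\triangle S'|$ for all $S$ and $S'$.

Consider an edge $(u,v)$. By (1), $b\le2m$. For $y\in Y$, Lemma 2.1 gives

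$$|v|-1<m+\Psi(v-y)\le m+\Psi(u)+2\delta b\le|u|+2\delta b.$$

So Lemma 4.3 provides a $\delta$-rigid graph in $\mathcal G$ with sides $X$ and $Y$. Let $C$ be a vertex cover, and put $S=(u\cap v)\cup C$. If $|C|-a\ge\delta|C\triangle X|$, then

$$|S|\ge m+\Psi(u)+\delta|S\triangle u|\ge m+\Psi(S).$$

In the other case the same holds with $v$ in place of $u$. Thus the graph is an exchange graph, and Lemma 4.2 completes the proof. □

### 4.3. A logarithmic profile

Let $R$ be the largest power of two not exceeding $\sqrt m$, and put

$$\psi(\ell)=\frac1{21}\max\Big\{0,\ \log_2\frac R{1+\ell}\Big\}.$$

This is a profile with $g=\Theta(\log m)$. For $j\ge0$ it satisfies

$$1+\ell\le2^{21j}(1+\ell')\quad\Longrightarrow\quad\psi(\ell')\le\psi(\ell)+j.\tag{3}$$

We will build exchange graphs in which each extra vertex in a cover can bring the weight closer to $W$ by only a constant factor. First we show that an edge of $\mathcal P$ involves few elements of any planted set, and that its two sides have almost equal size.

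**Lemma 4.4.** *Let $(u,v)$ be an edge with $1\le a\le b$.*

(i) *If an intermediate set $S$ belongs to $\mathcal F_O$ for a planted set $O$, then so does every intermediate set of larger cardinality.*

(ii) *We have $b\le a+1$.*

*Proof.* Put $h=\lceil\sqrt{2Rm}\rceil=\Theta(m^{3/4})$. Since $d\ge d_0$, we may assume $g+1\le h$ and $12gh\le m$.

Suppose that $|O\cap X|\ge3h$. Sorting $3h$ of these elements by weight gives three sets $X_1,X_2,X_3$ of size $h$ whose weights differ pairwise by at least $h^2\ge2Rm$. By (1), the sizes of $X$ and $Y$ differ by less than $h$, so there is a set $Y'\subseteq Y$ of size $h$. Consider the sets $S_i=(u\setminus X_i)\cup Y'$. These sets and their mirrors all have at least $m$ elements. At most one $S_i$ has $\ell<R$, and at most one $S_i^*$ does. So for some $i$, both $S_i$ and $S_i^*$ lie in $\mathcal F_0$. This contradicts Lemma 2.1.

Thus $|O\cap X|<3h$, and the same argument gives $|O\cap Y|<3h$. Over all intermediate sets $S$, the quantity $(2g/m)|O\setminus S|$ therefore varies by at most $12gh/m\le1$. This proves (i).

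For (ii), suppose that $b\ge a+2$, and take $y\in Y$. The set $v-y$ is larger than $u$ and is not in $\mathcal F$. By (i), $u$ lies in no $\mathcal F_O$. Hence $u\in\mathcal F_0$, and $\psi(\ell(v-y))>\psi(\ell(u))+1$. By (3),

$$1+\ell(u)>2^{21}\big(1+\ell(v-y)\big)\ge2^{20}\big(1+\ell(v)\big).$$

Pass from $u$ to $v$ by adding one element of $Y$, then making $a$ swaps, and then adding the remaining elements one at a time. Each step changes the weight by at most $m$. Hence some set $S$ in this sequence has $|u|<|S|<|v|$ and has weight within $m$ of $(w(u)+w(v))/2$. Its mirror has the same two properties. For either set,

$$1+\ell\ \ge\ \frac{\ell(u)-\ell(v)}2\ \ge\ \frac{1+\ell(u)}4.$$

By (3), both sets lie in $\mathcal F_0$. This again contradicts Lemma 2.1. □

The next lemma arranges given numbers on a tree so that no set with a small boundary has a sum close to a given target. The branching at each level is chosen to keep the target badly approximable.

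**Lemma 4.5.** *Let $z_1,\dots,z_a\in[-1,1]$ and $\theta$ be rational. Put $Z=\sum_iz_i$ and $D=\min\{|\theta|,|\theta-Z|\}$. One can construct in polynomial time a tree on $\{1,\dots,a\}$, of maximum degree at most four, such that every node set $A$ with at most $r$ edges leaving it satisfies*

$$|z(A)-\theta|\ge\frac{D}{5\cdot11^r}-6r.$$

*Proof.* The numbers $z_i-Z/a$ lie in $[-2,2]$ and sum to zero. Order them by taking a nonpositive number whenever the current partial sum is nonnegative, and a positive number otherwise. All partial sums then lie in $[-2,2]$. So every interval $I$ of this order satisfies

$$\big|z(I)-|I|Z/a\big|\le4.\tag{4}$$

Given branching numbers $k_0,k_1,\ldots\in\{2,3\}$, we build the tree recursively, starting with the whole order at depth 0. The first element of an interval at depth $i$ is the root of its subtree. The remaining elements are split as evenly as possible into $k_i$ intervals, and the nonempty ones form the subtrees of its children.

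Put $Q_0=1$ and $Q_{i+1}=k_iQ_i$. The size of a child interval differs by at most 1 from $1/k_i$ times the size of its parent. By induction, the size of a subtree at depth $i$ is within 2 of $a/Q_i$. By (4), its sum is within 6 of $Z/Q_i$.

The indicator function of $A$ equals a constant, 0 or 1, plus a signed sum of at most $r$ indicator functions of subtrees. There is one subtree for each edge leaving $A$.

*Case 1 ($\theta$ is not strictly between $0$ and $Z$).* Take all $k_i=2$. By (4), $z(A)$ is within $4r$ of $|A|Z/a$, which lies between $0$ and $Z$. Hence $|z(A)-\theta|\ge D-4r$.

*Case 2 ($\xi=\theta/Z$ lies in $(0,1)$).* Write $\|\cdot\|$ for the distance to the nearest integer, so that $D=|Z|\,\|\xi\|$. Choose $k_i=2$ if $\|Q_i\xi\|\le2/5$, and $k_i=3$ otherwise. While $\|Q_i\xi\|$ is below $1/5$, it doubles at each step. Once it is at least $1/5$, it remains so. If $i_0$ is the first index at which it is at least $1/5$, then

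$$Q_{i_0}\|\xi\|\le\tfrac12,\qquad\|Q_i\xi\|\ge\tfrac15\quad\text{for all }i\ge i_0.$$

The expansion of the indicator function of $A$ gives $|z(A)-Z\phi|\le6r$, where

$$\phi=\phi_0\pm\frac1{Q_{i_1}}\pm\dots\pm\frac1{Q_{i_{r'}}},\qquad i_0<i_1\le\dots\le i_{r'},\quad r'\le r.$$

Here $\phi_0$ collects the constant and the terms of depth at most $i_0$, so it is a multiple of $1/Q_{i_0}$.

Choose $s\in\{0,\dots,r'\}$ to maximize $11^s/Q_{i_s}$. The partial sum through term $s$ is a multiple of $1/Q_{i_s}$, so its distance from $\xi$ is at least $1/(5Q_{i_s})$. By the choice of $s$, the absolute values of the later terms sum to at most

$$\frac{11^{-1}+11^{-2}+\cdots}{Q_{i_s}}=\frac1{10Q_{i_s}}.$$

Comparing $s$ with 0 now gives

$$|\phi-\xi|\ge\frac1{10Q_{i_s}}\ge\frac1{10\cdot11^rQ_{i_0}}\ge\frac{\|\xi\|}{5\cdot11^r}.$$

Multiplying by $|Z|$ completes the proof. □

**Proposition 4.2.** *With the logarithmic profile, the covering problem is $\mathcal G$-easy for the class $\mathcal G$ of graphs of treewidth at most three.*

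*Proof.* By Lemma 4.4, we may write $X=\{x_1,\dots,x_a\}$ and let $Y$ consist of $y_1,\dots,y_a$ and possibly one further element $y^*$. Apply Lemma 4.5 with

$$z_i=\frac{w_{y_i}-w_{x_i}}m,\qquad\theta=\frac{W-w(u)}m.$$

Take the edges $x_iy_i$ for all $i$, and the edges $x_iy_k$ and $x_ky_i$ for each tree edge $ik$. This graph is built from a single edge by repeatedly gluing a four-cycle onto an existing edge, so its treewidth is at most two. If $y^*$ exists, join it to all of $X$. The treewidth is then at most three.

Let $C$ be a vertex cover, and put $S=(u\cap v)\cup C$. If $C$ contains $X$ or $Y$, then $S\in\mathcal F$ by monotonicity. Assume it contains neither. Then $y^*\in C$, if $y^*$ exists.

Partition the tree nodes $i$ into $A_X$, $A_Y$ and $M$, according to whether $C$ contains only $x_i$, only $y_i$, or both. No tree edge joins $A_X$ to $A_Y$. The tree is connected and $C$ contains neither side, so $j:=|M|\ge1$. Also $|S|=|v|+j$.

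If $u$ or $v$ belongs to some $\mathcal F_O$, then $S\in\mathcal F_O$ by Lemma 4.4(i). We may therefore assume $u,v\in\mathcal F_0$. Put $\mu=\min\{\ell(u),\ell(v)\}$. Then $\psi(\mu)\le|v|-m$, and the number $D$ of Lemma 4.5 is at least $\mu-1$.

At most $4j$ tree edges leave $A_Y$. The set $S$ is obtained from $u$ by making the swaps indexed by $A_Y$ and adding at most $j+1$ elements. Hence

$$\ell(S)\ge|z(A_Y)-\theta|-(j+1)\ge\frac{\mu-1}{5\cdot11^{4j}}-25j-1.$$

Rearranging, and using $132\cdot11^4<2^{21}$, we obtain

$$1+\mu\le132j\cdot11^{4j}\big(1+\ell(S)\big)\le2^{21j}\big(1+\ell(S)\big).$$

By (3), $\psi(\ell(S))\le\psi(\mu)+j\le|S|-m$, so $S\in\mathcal F_0$. Thus the graph is an exchange graph, and Lemma 4.2 completes the proof. □

### 4.4. The lower bounds

We can now prove the main result.

**Theorem 4.1.** *Assume ETH. There are constants $\alpha,\varepsilon_0>0$ with the following property. For each class $\mathcal G$ below, there is a $\mathcal G$-easy covering problem such that, for every fixed $\varepsilon\in(0,\varepsilon_0)$, (IP) has no $(1+\varepsilon)$-approximation algorithm with the stated running time:*

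(i) *paths and cycles, and time $O(N^{\alpha/\varepsilon})$;*

(ii) *graphs of treewidth at most three, and time $O(N^{(\alpha/\varepsilon)\log(1/\varepsilon)})$;*

(iii) *planar graphs of maximum degree at most three, and time $O(N^{\alpha/\varepsilon^2})$.*

*Assuming only P ≠ NP, there is a covering problem that is $\mathcal G$-easy for the graphs of maximum degree at most three and for which (IP) has no PTAS.*

*Proof.* For (i)–(iii), use the problems of Propositions 4.1(i), 4.2 and 4.1(ii), respectively. Their gaps $g/(2m)$ are $\Theta(1/d)$, $\Theta((\log d)/d)$ and $\Theta(1/\sqrt d)$. For small $\varepsilon$, we can therefore choose $d\ge d_0$ with $g/(2m)\ge\varepsilon$ and, respectively,

$$d=\Theta(1/\varepsilon),\qquad d=\Theta\big((1/\varepsilon)\log(1/\varepsilon)\big),\qquad d=\Theta(1/\varepsilon^2).$$

Given $\Phi$, take the smallest admissible prime $q$. Since $d$ is fixed, Bertrand's postulate shows that the instance has length $N\le2^{\nu/d}\nu^{O(1)}$. It can be built in time $2^{O(\nu/d)}\nu^{O(1)}$.

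Let $\sigma$ be the constant in ETH, and take $\varepsilon_0$ so small that the construction time is at most $2^{\sigma\nu/2}\nu^{O(1)}$. By Lemma 4.1, a $(1+\varepsilon)$-approximation algorithm with running time $O(N^{\sigma d/2})$ would decide $\Phi$ in time $2^{\sigma\nu/2}\nu^{O(d)}$. This contradicts ETH.

For the last assertion, use Proposition 4.1(iii) with $d=\max\{\nu,d_0\}$ and $q\le2m$. The reduction takes polynomial time, and Lemma 4.1 shows that approximation within $1+\delta_0/256$ is NP-hard. □

A minor-closed class has bounded treewidth or contains all planar graphs [19]. Theorems 3.1 and 4.1 therefore give a dichotomy.

**Corollary 4.1.** *Assume ETH, and let $\mathcal G$ be a proper minor-closed class. The best exponent achievable for all $\mathcal G$-easy problems is $\Theta(1/\varepsilon^2)$ if $\mathcal G$ contains all planar graphs, and is $O((1/\varepsilon)\log(1/\varepsilon))$ otherwise.*

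**Remark 4.1.** The exponents in (i)–(iii) are unconditional lower bounds for deterministic algorithms that access $\mathcal F$ only through the two procedures of Definition 2.2. Plant a single set $O$, with one uniformly random element of each weight. The proofs of Propositions 4.1 and 4.2 still apply, and the graphs they construct do not depend on $O$.

By the proof of Lemma 4.2, an optimization query can be answered from $\mathcal F_0$ unless its set $\Gamma$ contains more than $m/4$ elements of $O$. A successful output lies in $\mathcal F_O\setminus\mathcal F_0$, so it has at most $2m$ elements and also contains more than $m/4$ elements of $O$. A fixed set of at most $3m$ elements does so with probability at most $8^mq^{-m/4}$. Hence at least $q^{m/4}/8^m-1$ queries are needed. For fixed $d$ and large $q$, this is $n^{\Omega(d)}$.

## 5. Open problems

For exchange graphs of treewidth two, our bounds leave the exponent between $\Omega(1/\varepsilon)$ and $O((1/\varepsilon)\log(1/\varepsilon))$. The graph in Proposition 4.2 exceeds treewidth two only because of the vertex $y^*$. We also do not know the exponent when all exchange graphs are forests.

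It would also be interesting to know which of the three exponents remain necessary under the smallest-index rule of [4], or when $\mathcal P$ is given by an explicit integral system of inequalities. Our construction addresses neither restriction.

## References

[1] de Berg, M., B. M. P. Jansen, D. Mukherjee. 2018. Independent-set reconfiguration thresholds of hereditary graph classes. *Discrete Appl. Math.* **250** 165–182.

[2] Bodlaender, H. L., T. Kloks. 1996. Efficient and constructive algorithms for the pathwidth and treewidth of graphs. *J. Algorithms* **21** 358–402.

[3] Bruggmann, S., R. Zenklusen. 2019. Submodular maximization through the lens of linear programming. *Math. Oper. Res.* **44** 1221–1244.

[4] Correa, J. R., A. Levin. 2009. Monotone covering problems with an additional covering constraint. *Math. Oper. Res.* **34** 238–248.

[5] Demaine, E. D., M. Hajiaghayi, K. Kawarabayashi. 2005. Algorithmic graph minor theory: Decomposition, approximation, and coloring. *Proc. 46th FOCS*, 637–646.

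[6] Dobzinski, S., J. Vondrák. 2012. From query complexity to computational complexity. *Proc. 44th STOC*, 1107–1116.

[7] Doron-Arad, I., H. Shachnai. 2023. Tight bounds for budgeted maximum weight independent set in bipartite and perfect graphs. arXiv:2307.08592.

[8] Doron-Arad, I., A. Kulik, H. Shachnai. 2024. Lower bounds for matroid optimization problems with a linear constraint. *Proc. 51st ICALP*. arXiv:2307.07773.

[9] Doron-Arad, I., H. Shachnai, G. Shmerler. 2026. Tight approximation results for matroid optimization with a linear constraint. arXiv:2609.28708.

[10] Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

[11] Guruswami, V., M. Sudan. 1999. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inform. Theory* **45** 1757–1767.

[12] Hassin, R., A. Levin. 2004. An efficient polynomial time approximation scheme for the constrained minimum spanning tree problem using matroid intersection. *SIAM J. Comput.* **33** 261–268.

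[13] Hoory, S., N. Linial, A. Wigderson. 2006. Expander graphs and their applications. *Bull. Amer. Math. Soc.* **43** 439–561.

[14] Impagliazzo, R., R. Paturi. 2001. On the complexity of $k$-SAT. *J. Comput. System Sci.* **62** 367–375.

[15] Jartoux, B., N. H. Mustafa. 2018. Optimality of geometric local search. *Proc. 34th SoCG*, LIPIcs 99, 48:1–48:15.

[16] Mestre, J. 2008. Lagrangian relaxation and partial cover. *Proc. 25th STACS*. arXiv:0712.3936.

[17] Pferschy, U., J. Schauer. 2009. The knapsack problem with conflict graphs. *J. Graph Algorithms Appl.* **13** 233–249.

[18] Ravi, R., M. X. Goemans. 1996. The constrained minimum spanning tree problem. *Proc. 5th SWAT*, LNCS 1097, 66–75.

[19] Robertson, N., P. D. Seymour. 1986. Graph minors. V. Excluding a planar graph. *J. Combin. Theory Ser. B* **41** 92–114.
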